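\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,bbm}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\mean}[2]{\langle#1|#2|#1\rangle}
\newcommand{\rhohat}{\hat{\rho}}
\newcommand{\dbar}{\overline{d}}
\newcommand{\dbarmax}{\overline{d}_{\mathrm{max}}}

\begin{document}

\title{The risk of quantum tomography: a short proof of the minimax bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferrie and Blume-Kohout found that Pauli tomography on $N$ copies of a qubit
has worst-case relative entropy risk at least of order $1/\sqrt N$. We give a
short, elementary proof of their bound, including its constant. It rests on one
inequality: if depolarizing a pure state creates an eigenvalue $p$, and the data
from the two states have classical fidelity $F$, then every estimator has risk
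at least $pF/e$ on one of them. The proof needs no Bayes estimators and no
asymptotics, and it holds for every $N\geq2$. The same inequality gives the
companion bounds for noisy coins and for arbitrary non-adaptive measurements.
\end{abstract}

\maketitle

A tomographer measures $N$ copies of an unknown state $\rho$ and reports an
estimate $\rhohat$. To judge the procedure, we need to know how much error is
unavoidable. For a classical coin, with error measured by relative entropy, the
answer is about $1/(2N)$ \cite{Krichevskiy}. Ferrie and Blume-Kohout \cite{FBK}
found that a qubit measured in the Pauli bases is much harder: every estimator
has an error of order at least $1/\sqrt N$ on some state. The same scaling
occurs for a coin observed through noise \cite{coin}, and for the infidelity of
tomography with fixed measurements \cite{Mahler}.

The reason is easy to state. The data cannot tell an eigenvalue $0$ from an
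eigenvalue $1/\sqrt N$, and relative entropy charges about $1/\sqrt N$ for
confusing them. Getting the constant is more delicate. The only derivation we
know, that of Ref.~\cite{FBK}, passes through a noisy coin model, its Bayes
estimator, and an asymptotic expansion of the log-likelihood.

In this Letter we keep the idea of comparing a pure state with a slightly
depolarized one, and dispense with the rest. We add the two risks with suitable
weights, which eliminates the estimator, and apply the Cauchy--Schwarz
inequality. The result holds at finite $N$ and has a slightly better constant.

\noindent\textbf{Prerequisites:} Logarithms are natural. The error of an
estimate is the relative entropy
$S(\rho\|\rhohat)=\Tr[\rho(\log\rho-\log\rhohat)]$. An estimator assigns a
density matrix $\rhohat(x)$ to each data set $x$. Its \emph{risk} at $\rho$ is
\begin{equation}
\dbar(\rho)=\sum_x\Pr(x|\rho)\,S(\rho\|\rhohat(x)),
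\end{equation}
and its worst-case risk is $\dbarmax=\sup_\rho\dbar(\rho)$. Our bounds on
$\dbarmax$ hold for every estimator, so they are bounds on the \emph{minimax}
risk.

A qubit has $D=3$ Bloch coordinates. A \emph{rebit}, whose states fill the
equatorial disk of the Bloch ball, has $D=2$. In Pauli tomography each copy is
measured along one of the $D$ coordinate axes. It will not matter how the copies
are divided among them.

The \emph{classical fidelity} of two distributions $P$ and $Q$ is
$F=(\sum_x\sqrt{P(x)Q(x)})^2$. It is multiplicative over independent samples.
We will twice use $\log t\leq t-1$, in the form
\begin{equation}\label{eq:log}
u\log\frac uv\geq u-v\qquad(u>0,\ v\geq0).
\end{equation}

\noindent\textbf{Minimax risk:} We prove that Pauli tomography on any $N\geq2$
qubits or rebits obeys
\begin{align}
\dbarmax&\geq\frac1e\left(1-\frac1{4N}\right)^{2N}\sqrt{\frac{D-1}{2N}}
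\label{eq:main}\\
&>\frac{e^{-1/2}}{4}\,\frac{\sqrt{D-1}}{\sqrt N}.\label{eq:FBK}
\end{align}
The second line is the main bound of Ref.~\cite{FBK} (Eq.~3 there), where it is
stated for $N\to\infty$.

Take orthonormal vectors $\ket0,\ket1$, and let
\[
\rho_p=(1-p)\proj0+p\proj1 .
\]
Fix $0<p<1$. Let $P$ and $Q$ be the distributions of the whole data set under
$\rho_0$ and $\rho_p$, and let $F$ be their fidelity. We first show that, for
any measurements in any dimension,
\begin{equation}\label{eq:key}
\dbarmax\geq\frac{pF}{e}.
\end{equation}

Put $a=a(x)=\mean1{\rhohat(x)}$, so that $\mean0\rhohat\leq1-a$. For any unit
vector $\ket\psi$, concavity of the logarithm, applied to the eigenvalues of
$\rhohat$, gives $\mean\psi{\log\rhohat}\leq\log\mean\psi\rhohat$. Together with
Eq.~\eqref{eq:log}, this yields
\begin{align*}
S(\rho_0\|\rhohat)&\geq-\log(1-a)\geq a,\\
S(\rho_p\|\rhohat)&\geq p\log\frac pa+(1-p)\log\frac{1-p}{1-a}\\
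&\geq p\log\frac pa+a-p .
\end{align*}
Data sets with $Q=0$ also have $P=0$, since $\rho_p\geq(1-p)\rho_0$, and we
omit them. We may assume $a>0$ on the others, for otherwise
$\dbar(\rho_p)=\infty$.

Now add the two risks with weights $e-1$ and $1$. Writing $W=(e-1)P+Q$,
\begin{align}
e\,\dbarmax&\geq(e-1)\,\dbar(\rho_0)+\dbar(\rho_p)\nonumber\\
&\geq\sum_x\left[Wa-pQ+pQ\log\frac pa\right]\nonumber\\
&\geq p\sum_xQ\log\frac WQ .\label{eq:add}
\end{align}
The last step is Eq.~\eqref{eq:log} with $u=pQ$ and $v=Wa$. The estimator has
dropped out, and the remaining sum is
\begin{equation}\label{eq:int}
\int_0^{e-1}\sum_x\frac{PQ}{Q+sP}\,ds\geq\int_0^{e-1}\frac{F\,ds}{1+s}=F,
\end{equation}
by Cauchy--Schwarz and $\sum_x(Q+sP)=1+s$. This proves Eq.~\eqref{eq:key}.

For Pauli tomography, let $\ket0$ have Bloch vector $(1,\ldots,1)/\sqrt D$, and
set $p=\sqrt{(D-1)/(2N)}$. Every measured observable then has mean
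$\cos\theta_0=1/\sqrt D$ in $\rho_0$ and mean $\cos\theta_p=(1-2p)/\sqrt D$ in
$\rho_p$, with both angles in $[0,\pi]$. A mean of $\cos\theta$ corresponds to
outcome probabilities $\cos^2(\theta/2)$ and $\sin^2(\theta/2)$, so
\[
F=\cos^{2N}\frac{\theta_p-\theta_0}{2}.
\]
The mean value theorem for $\arccos$ gives
\[
\frac{|\theta_p-\theta_0|}{2}\leq\frac{p/\sqrt D}{\sqrt{1-1/D}}
=\frac1{\sqrt{2N}}.
\]
Since $\cos t\geq1-t^2/2$, we get $F\geq(1-\frac1{4N})^{2N}$, and
Eq.~\eqref{eq:key} gives Eq.~\eqref{eq:main}. Finally,
$(1-\frac1{4N})^{N/2}\geq\frac78$ for $N\geq2$ by Bernoulli's inequality, and
$(7/8)^4>0.586>\sqrt{e/8}$. This gives Eq.~\eqref{eq:FBK} and completes the
proof.

\noindent\textbf{Other measurements:} Ref.~\cite{FBK} contains three companion
bounds. Each follows from Eq.~\eqref{eq:key} by estimating $F$, which we do in
the appendix.

First, suppose that the $k$th of $N$ coin flips is misreported with probability
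$\alpha_k$. Let $\bar\beta$ be the average of the \emph{resolutions}
$\beta_k=(1-2\alpha_k)^2/[\alpha_k(1-\alpha_k)]$. Then
\begin{equation}\label{eq:coin}
\dbarmax\geq\frac{e^{-3/2}}{1+\sqrt{N\bar\beta/2}}.
\end{equation}
Ref.~\cite{FBK} gives $e^{-1/2}/(2\sqrt{N\bar\beta})$ in the limit
$N\bar\beta\to\infty$. Eq.~\eqref{eq:coin} exceeds this whenever
$\sqrt{N\bar\beta}\geq35$.

Second, Eq.~\eqref{eq:coin} holds for general POVMs (positive operator-valued
measures) once $\beta_k$ is suitably defined. It follows that a fixed finite set
of finite-outcome POVMs, in any dimension $d\geq2$, has minimax risk at least a
constant times $1/\sqrt N$.

Third, suppose that $N\geq9$ copies of a state on $\mathbb C^d$, $d\geq2$, are
measured separately and non-adaptively, with any POVMs at all. Then
\begin{equation}\label{eq:any}
\dbarmax\geq\frac1{4e}\,\frac1{\sqrt{N\log N}}.
\end{equation}
This includes the Haar-uniform POVM, for which Ref.~\cite{FBK} gives the
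asymptotic constant $(2e)^{-3/2}\approx0.079$. Ours is $1/(4e)\approx0.092$. A
related non-adaptive lower bound is known for testing qubit states in fidelity
\cite{SST}.

\noindent\textbf{Comparing the proofs:} Our two states, and the choice of
$\ket0$, come from Ref.~\cite{FBK}. That argument weights the states equally,
identifies the Bayes estimator, and keeps only its risk at the pure state. This
leaves $\frac p2\sum_xPQ/(P+Q)$, and the sum is then bounded below by a quantity
that tends to $e^{-1/2}$ (Eqs.~14--22 there). That step cannot hold as printed,
because $PQ/(P+Q)\leq(P+Q)/4$ makes the sum at most $\frac12$. The proof above
shows that the stated bound is nevertheless correct.

What makes a short proof possible is keeping \emph{both} risks, so that the
terms containing $a$ combine in Eq.~\eqref{eq:add}. The weights matter too.
With $F\to e^{-1/2}$, Eq.~\eqref{eq:FBK} requires a coefficient of at least
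$1/\sqrt8\approx0.354$ in Eq.~\eqref{eq:key}. Equal weights would give
$\frac12\log2\approx0.347$, while ours give $1/e\approx0.368$. No larger
universal coefficient can come from these two states, since the constant
estimate $\rho_{p/e}$ has risk $p/e+O(p^2)$ on both.

The ingredients have a long history. Bounding a risk by the fidelity of two
hypotheses is Le Cam's method \cite{LeCam,Tsybakov}. Minimizing a weighted sum
of two losses for each data set is standard (see, e.g., Ref.~\cite{Merhav}), and
two-point priors with unequal weights were studied for the noisy coin in
Ref.~\cite{coin}. The integral in Eq.~\eqref{eq:int} is a form of the known
representation of relative entropy by $\chi^2$ divergences \cite{NS}. The
resulting inequality is a one-sided, weighted relative of Ar{\i}kan's bound
$Z^2\leq H$ between the Bhattacharyya parameter and the conditional entropy of a
bit \cite{Arikan}. The angle $|\theta_p-\theta_0|/2$ is the usual statistical
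distance \cite{Wootters}. None of these results is assumed in our proofs.

\begin{thebibliography}{11}
\bibitem{Krichevskiy} R.~E. Krichevskiy, \emph{Laplace's law of succession and
universal encoding}, IEEE Trans. Inf. Theory \textbf{44}, 296 (1998).

\bibitem{FBK} C. Ferrie and R. Blume-Kohout, \emph{Minimax quantum tomography:
the ultimate bounds on accuracy}, arXiv:1503.03100 (2015); published as
\emph{Minimax quantum tomography: estimators and relative entropy bounds}, Phys.
Rev. Lett. \textbf{116}, 090407 (2016). Equation numbers and comments refer to
the arXiv version.

\bibitem{coin} C. Ferrie and R. Blume-Kohout, \emph{Estimating the bias of a
noisy coin}, AIP Conf. Proc. \textbf{1443}, 14 (2012); arXiv:1201.1493.

\bibitem{Mahler} D.~H. Mahler, L.~A. Rozema, A. Darabi, C. Ferrie, R.
Blume-Kohout, and A.~M. Steinberg, \emph{Adaptive quantum state tomography
improves accuracy quadratically}, Phys. Rev. Lett. \textbf{111}, 183601 (2013).

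\bibitem{SST} J. Seyfried, S. Sen, and M. Tomamichel, \emph{On the power of
adaptivity in testing quantum states in fidelity}, arXiv:2609.08733 (2026).

\bibitem{LeCam} L. Le Cam, \emph{Convergence of estimates under dimensionality
restrictions}, Ann. Statist. \textbf{1}, 38 (1973).

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric
Estimation}, Springer (2009), Chap.~2.

\bibitem{Merhav} N. Merhav, \emph{Two new families of local asymptotically
minimax lower bounds in parameter estimation}, arXiv:2409.12491 (2024),
Sec.~4.1.

\bibitem{NS} T. Nishiyama and I. Sason, \emph{On relations between the relative
entropy and $\chi^2$-divergence, generalizations and applications}, Entropy
\textbf{22}, 563 (2020), Theorem~1 and references there.

\bibitem{Arikan} E. Ar{\i}kan, \emph{Source polarization}, arXiv:1001.3087
(2010), Proposition~2.

\bibitem{Wootters} W.~K. Wootters, \emph{Statistical distance and Hilbert
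space}, Phys. Rev. D \textbf{23}, 357 (1981).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Minimax risk for noisy coins and finite POVMs}

Here we prove Eq.~\eqref{eq:coin}. Let the $k$th copy be measured with a POVM
$\{E_{k,y}\}_y$. For continuous outcomes, read $E_{k,y}$ as the density of the
POVM with respect to its trace, and read all sums as integrals. The proof of
Eq.~\eqref{eq:key} is unchanged. Define
\[
P_k(y)=\mean0{E_{k,y}},\qquad T_k(y)=\mean1{E_{k,y}},\qquad
Q_k=(1-p)P_k+pT_k,
\]
so that $P_k$ and $Q_k$ are the distributions of the $k$th outcome under
$\rho_0$ and $\rho_p$. Also define
\[
z_k=\sum_y\sqrt{P_kQ_k},\qquad
h_k=2(1-z_k)=\sum_y\frac{(P_k-Q_k)^2}{(\sqrt{P_k}+\sqrt{Q_k})^2},\qquad
\beta_k=\sum_y\frac{(T_k-P_k)^2}{P_k},
\]
with $0/0=0$. Then $F=\prod_kz_k^2$. The noisy coin is the case where all
matrices are diagonal, $P_k=(\alpha_k,1-\alpha_k)$, and
$T_k=(1-\alpha_k,\alpha_k)$. In that case $\beta_k$ is the resolution defined in
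the main text.

If $\bar\beta=\infty$ there is nothing to prove, so assume it is finite. Both
$P_k$ and $Q_k$ are at least $(1-p)P_k$. Hence $z_k\geq1-p$ and
$h_k\leq p^2\beta_k/[4(1-p)]$, and therefore
\[
\log\frac1F=2\sum_k\log\frac1{z_k}\leq\sum_k\frac{h_k}{z_k}
\leq\frac{N\bar\beta}{4}\left(\frac p{1-p}\right)^2 .
\]
Choose $p=1/(1+\sqrt{N\bar\beta/2})$, or let $p\to1$ if $\bar\beta=0$. Then
$F\geq e^{-1/2}$, and Eq.~\eqref{eq:key} gives Eq.~\eqref{eq:coin}.

Now suppose that every measurement comes from a fixed finite set of
finite-outcome POVMs. The kernels of their nonzero effects are finitely many
proper subspaces, so we can choose $\ket0$ outside all of them. With any unit
vector $\ket1$ orthogonal to it, each POVM in the set has finite resolution.
Thus $\bar\beta$ is bounded independently of $N$, and the right side of
Eq.~\eqref{eq:coin} is at least a constant times $1/\sqrt N$.

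\section{Minimax risk for arbitrary non-adaptive measurements}

Here we prove Eq.~\eqref{eq:any}. For a general POVM, no choice of $\ket0$ need
have finite resolution, so we choose $\ket0$ at random instead.

Restrict to states supported on a fixed two-dimensional subspace of
$\mathbb C^d$. Compressed to this subspace, the $k$th POVM has effects
$t_y(\mathbbm 1+\mathbf m_y\cdot\boldsymbol\sigma)$, where $t_y\geq0$,
$\sum_yt_y=1$, and $|\mathbf m_y|\leq1$. Let $\ket0$ and $\ket1$ have Bloch
vectors $\mathbf n$ and $-\mathbf n$. Take $0<p\leq\frac12$, and write $r=1-2p$
and $u_y=\mathbf m_y\cdot\mathbf n$. Then $P_k=t_y(1+u_y)$ and
$Q_k=t_y(1+ru_y)$, so
\[
h_k\leq\sum_y\frac{(P_k-Q_k)^2}{Q_k}=4p^2\sum_yt_y\,\frac{u_y^2}{1+ru_y}.
\]
If $\mathbf n$ is uniform on the sphere, then $u_y$ is distributed as
$|\mathbf m_y|v$ with $v$ uniform on $[-1,1]$. Averaging over the sign of $u_y$
turns the last fraction into $u_y^2/(1-r^2u_y^2)$, which increases with $|u_y|$.
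Its mean is therefore at most
\[
\int_0^1\frac{v^2\,dv}{1-r^2v^2}
=\frac13+\sum_{j\geq1}\frac{r^{2j}}{2j+3}
\leq\frac{\log2}{2}+\sum_{j\geq1}\frac{r^j}{2j}
=\frac12\log\frac1p ,
\]
where the inequality holds term by term. Summing over $k$, we find that some
$\mathbf n$ has $\sum_kh_k\leq2Np^2\log(1/p)$.

Choose $p=1/(2\sqrt{N\log N})$. For $N\geq9$ we have $4\log N\leq N$, so
$1/p\leq N$ and $\sum_kh_k\leq\frac12$. Hence
\[
F=\prod_kz_k^2\geq1-\sum_k(1-z_k^2)\geq1-\sum_kh_k\geq\frac12,
\]
and Eq.~\eqref{eq:key} gives Eq.~\eqref{eq:any}.

\end{document}
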